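# A Sharp Model-Free Threshold for the Apparent Offspring Number in *Wolbachia* Feedback Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bliman proposed to release *Wolbachia*-infected mosquitoes so as to keep the apparent offspring number of the wild population below 1. We determine how far this value may be raised when the aquatic phase of life is unknown, and possibly delayed, seasonal or non-monotone. We assume that this phase treats both populations alike, that the emergence of infected adults is bounded, and that infected eggs do not become negligible among all eggs. The critical value $R_*$ is then given by the Rényi divergences between the two adult life tables. Below $R_*$ the wild population is eliminated in every such model, and above $R_*$ it persists in some periodic model. For Bliman's parameters, the sufficient feedback gain drops from 44 to about 2.78. The latter value is optimal if the releases may be strongly male-biased. For unbiased releases, the optimal gain lies between 1.23 and 2.78.

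## I. Introduction

*Aedes* mosquitoes carrying the bacterium *Wolbachia* are poor vectors of dengue. They are also less fit than wild mosquitoes, and spread only because wild females mated with infected males have no offspring. A release campaign must make this cytoplasmic incompatibility strong enough, while little is known about what happens in the breeding sites.

Feedback releases were introduced in [2]. Bliman [1] then formulated a principle meant to be independent of the model: keep below 1 the *apparent offspring number* of the wild population, that is, its basic offspring number $R_U$ times the fraction of compatible matings. This requires more than $R_U-1$ infected males per wild male. (We compare with the arXiv text of [1]; see also the subsequent article [3].) The principle was carried over to sterile males, with the same value 1, in [4]. Age structure, seasonality and male-biased releases are studied in [5], [6], and optimal releases for a scalar periodic model in [7]. These last works concern specified dynamics.

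The value 1 ignores the competition exerted by the infected population. At equilibrium, the two populations break even when the apparent offspring number equals the infected offspring number $R_W$, which is usually much larger. However, fluctuations may protect a population with long-lived adults from a superior competitor, as in the storage effect of Chesson and Warner [8]. Our aim is to find which value between 1 and $R_W$ is really model-free. Under the hypotheses of Theorem 2 below, the answer is given by

$$\ln R_*=\sup_{\alpha\ge1}\frac{\alpha-1}{\alpha}\big(\ln R_W-D_\alpha(p_U\|p_W)\big),$$

where $p_U,p_W$ are the distributions of the mother's age at egg laying and $D_\alpha$ is the Rényi divergence [9] (the term $\alpha=1$ is read as 0). This expression is known as the strong converse exponent for testing $p_U$ against $p_W$ [10], [11]. To our knowledge, its role as an exclusion threshold is new.

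Section II presents the class of models and computes $R_*$ for constant adult mortalities. Section III proves elimination below $R_*$ (Theorems 2 and 3). Section IV constructs the examples (Theorems 4 to 6). Numerical values are given in Section V, and concluding remarks in Section VI.

**Notations.** We write $|z|_+:=\max\{z,0\}$ and $h(x):=x-1-\ln x$. The index $\eta$ stands for $U$ (uninfected) or $W$ (infected), $1_G$ is the indicator function of $G$, and $\delta_t$ is the unit mass at $t$.

## II. Modeling

### A. Model equations

The model of [1], [2], with release of adults at rate $u\ge0$, is

$$\begin{aligned}
\dot L_U&=\gamma_UR_U\tfrac{A_U}{A_U+A_W}A_U-(1+L_U+L_W)L_U, & \dot A_U&=L_U-\gamma_UA_U,\\
\dot L_W&=\gamma_WR_WA_W-(1+L_U+L_W)L_W, & \dot A_W&=L_W-\gamma_WA_W+u.
\end{aligned}\tag{1}$$

As there, we assume throughout that $R_U>R_W>1$ and $0<\gamma_U<\gamma_W$.

We embed (1) in a larger class. Let $B_\eta\ge0$ be the locally integrable rate at which viable eggs are laid, and $E_\eta(I)$ the quantity of adults emerging during a set of times $I$. For $t\ge0$,

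$$E_\eta(I)=E^0_\eta(I)+\int_0^\infty B_\eta(s)\,\Pi(s,I)\,ds,\tag{2a}$$

$$B_U(t)=R_U\,q(t)\Big(b(t)+\int_{[0,t]}p_U(t-r)\,E_U(dr)\Big),\tag{2b}$$

$$B_W(t)=v(t)+R_W\int_{[0,t]}p_W(t-r)\,E_W(dr).\tag{2c}$$

The kernel $\Pi(s,\cdot)$ is a measure on $[s,\infty)$ of mass at most 1. It gives the emergence date of an egg laid at time $s$. The *life tables* $p_\eta$ are positive probability densities on $\mathbb R_+$, bounded by a multiple of a decaying exponential. The fraction of compatible matings is $q\in[0,1]$, so the apparent offspring number is $R_Uq$.

The finite measures $E_\eta^0$ and the integrable function $b\ge0$ account for initial conditions. The function $v\ge0$ accounts for the initial infected adults and for the releases.

For *constant adult mortalities*, $p_\eta(a)=\gamma_\eta e^{-\gamma_\eta a}$, we use the following instance of (2b)–(2c):

$$\begin{gathered}
\dot A_U=E_U-\gamma_UA_U,\qquad \dot A_W=E_W-\gamma_WA_W+\varphi u,\qquad \dot M=E_W-\gamma_WM+u,\\
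q=\frac{A_U}{A_U+M},\qquad B_U=\gamma_UR_U\,qA_U,\qquad B_W=\gamma_WR_WA_W.
\end{gathered}\tag{3}$$

Here $A_W$ and $M$ count infected females and males, with $A_W(0)=M(0)$, and $\varphi\in(0,1]$ is the number of females released per male. Thus $\varphi M\le A_W\le M$. Atoms of $E_\eta$ produce jumps.

Every solution of (1) solves (2a), (3) with $\varphi=1$, $E_\eta=L_\eta$ and
$$\Pi(s,dr)=\exp\Big(-\int_s^r(1+L_U+L_W)\Big)dr .$$

### B. Phenomenological hypotheses on the aquatic phase

∘ 1. The kernel $\Pi$ is the same for both populations, as in [1]. It may depend in any way on time and on the trajectory itself. This allows for delays, dormancy, droughts and overcompensating competition.

∘ 2. The breeding sites have a limited output. We call a trajectory *regulated* if $\sup_tE_W([t,t+1])<\infty$. This holds in (1) for any bounded input.

We say that the wild population is *eliminated* if $E_U([t,t+1])\to0$ as $t\to\infty$. In (3), this is equivalent to $A_U(t)\to0$.

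Our examples belong to a narrow subclass.

**Definition 1.** A *seasonal model* is given by

$$\Pi(s,\cdot)=\sigma(s)\,\delta_{s+\tau(s)},\qquad \sigma=\frac1{1+\mu\,(B_U+B_W)},\tag{4}$$

where $\tau$ and $\mu$ are periodic with a common period, $\tau$ is positive and bounded, and $\mu$ lies between two positive constants.

All trajectories of a seasonal model are regulated, since $\sigma B_W\le1/\mu$. Moreover $\sigma\to1$ at low density, so $R_U$ and $R_W$ are its true basic offspring numbers.

*Remark 1.* Prescribe $\tau$ as above and a periodic survival $\sigma$ with values in a compact subset of $(0,1)$. Suppose that the resulting equations have a solution of the same period, with $B_U+B_W$ between two positive constants. This solution is then a trajectory of the seasonal model defined by $\mu:=(1/\sigma-1)/(B_U+B_W)$. □

### C. The critical offspring number

**Definition 2.** For $\alpha\ge1$, let $J_\alpha:=\int_0^\infty p_U^\alpha\, p_W^{1-\alpha}$, which may be infinite. Set

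$$R_*:=\sup_{\alpha\ge1}\big(R_W^{\alpha-1}/J_\alpha\big)^{1/\alpha}.\tag{5}$$

This is the number of Section I, since $\ln J_\alpha=(\alpha-1)D_\alpha(p_U\|p_W)$. One has $J_1=1$, and $J_\alpha\ge1$ by Jensen's inequality. Hence $1\le R_*\le R_W$, with $R_*=R_W$ when $p_U=p_W$.

**Theorem 1** (Value of $R_*$ for constant mortalities). *Let $p_\eta(a)=\gamma_\eta e^{-\gamma_\eta a}$ and $\theta:=\gamma_U/\gamma_W$. Let $\xi>1$ solve $h(\xi)=\ln R_W$, and set $x:=\max\{\xi,1/\theta\}$. Then*
$$R_*=e^{h(\theta x)}.$$
*In particular, $R_*=1$ if and only if $h(1/\theta)\ge\ln R_W$.*

The number $h(1/\theta)$ is the Kullback–Leibler divergence of $p_U$ from $p_W$.

*Proof of Theorem 1.* Put $z:=1-\alpha(1-\theta)\le\theta$. Then $J_\alpha=\theta^\alpha/z$ if $z>0$, and $J_\alpha=\infty$ otherwise. For $z>0$, expanding $h$ gives

$$(\alpha-1)\ln R_W-\ln J_\alpha=\alpha h(\theta x)-h(zx)-(\alpha-1)\big(h(x)-\ln R_W\big).$$

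Since $h\ge0$ and $h(x)\ge\ln R_W$, this is at most $\alpha h(\theta x)$. Equality holds for $z=1/x\in(0,\theta]$, because then $h(zx)=0$ and either $x=\xi$ or $\alpha=1$. ∎

## III. Elimination below the threshold

A population in competition with another one need not be unviable in order to disappear. It is enough that it could persist only in environments where its competitor would grow without bound. The next result makes this quantitative.

**Theorem 2** (Sufficient condition for elimination). *Let $0<R<R_*$ and $C>0$. Consider a regulated trajectory of (2) and a measurable set $G\subset\mathbb R_+$ such that*

$$R_Uq\le R\ \text{ and }\ B_U\le CB_W\ \text{ on }G,\qquad \int_{\mathbb R_+\setminus G}B_U<\infty .\tag{6}$$

*Then the wild population is eliminated.*

One may think of $G$ as a half-line $[T,\infty)$. The constant $C$ may be arbitrarily large.

The proof is a small-gain argument, in a norm weighted by the infected trajectory. It relies on the mechanism behind the data-processing inequality [9]. Related functionals compare two solutions of a single linear equation in the relative entropy method [12].

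*Proof of Theorem 2.*

• 1. By (5), there is $\alpha\ge1$ such that $\rho:=(R^\alpha R_W^{1-\alpha}J_\alpha)^{1/\alpha}<1$. Let $F:=B_U1_G$. By (2a) and (6),

$$E_U(I)=E'(I)+\int_0^\infty F(s)\,\Pi(s,I)\,ds\tag{7}$$

for a finite measure $E'$. By (2b), $F=F_0+F_1$, where $F_0\ge0$ is integrable and

$$F_1(t):=1_G(t)\,R_Uq(t)\iint F(s)\,p_U(t-r)\,\Pi(s,dr)\,ds .$$

Double integrals are taken over $0\le s\le r\le t$.

The function $F$ vanishes wherever $B_W$ does. Omitting such times from the integral, define
$$\|f\|_T:=\Big(\int_0^T|f|^\alpha B_W^{1-\alpha}\Big)^{1/\alpha}.$$
If $0\le f\le F$, then $\|f\|_T^\alpha\le C^{\alpha-1}\int_0^Tf$. Thus $\|F\|_T$ is finite for each $T$, and $\|F_0\|_T$ is bounded in $T$.

• 2. Let $g:=F^\alpha B_W^{1-\alpha}$, with $g:=0$ where $B_W=0$, and let $\psi:=p_U^\alpha p_W^{1-\alpha}$. Then
$$F(s)\,p_U(t-r)=\big[g(s)\psi(t-r)\big]^{1/\alpha}\big[B_W(s)\,p_W(t-r)\big]^{1-1/\alpha}.$$
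By (2a) and (2c), the double integral of $B_W(s)p_W(t-r)$ is at most $B_W(t)/R_W$. Hölder's inequality therefore yields

$$F_1(t)^\alpha\le R^\alpha\Big(\frac{B_W(t)}{R_W}\Big)^{\alpha-1}\iint g(s)\,\psi(t-r)\,\Pi(s,dr)\,ds .$$

Multiply by $B_W(t)^{1-\alpha}$ and integrate over $[0,T]$. Since $\int\psi=J_\alpha$ and $\Pi(s,\cdot)$ has mass at most 1, we get $\|F_1\|_T\le\rho\|F\|_T$. By Minkowski's inequality, $(1-\rho)\|F\|_T\le\|F_0\|_T$. Hence $g$ is integrable on $\mathbb R_+$.

• 3. The measure $Z(I):=\int g(s)\Pi(s,I)\,ds$ is thus finite. Applying Hölder's inequality in (7) gives
$$E_U(I)\le E'(I)+Z(I)^{1/\alpha}E_W(I)^{1-1/\alpha}.$$
For $I=[t,t+1]$ and $t\to\infty$, both $E'(I)$ and $Z(I)$ vanish, while $E_W(I)$ stays bounded. ∎

We now apply this to the adult release law of [1]. For any valid interval estimates, that law is designed to enforce

$$\frac{d}{dt}(M-kA_U)\ge-\kappa\,(M-kA_U)\quad\text{on }[T,\infty),\tag{A}$$

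see step 1 of the proof of [1, Theorem 3]. There $M=A_W$, and our constants $k,\kappa$ are denoted $k_U,k$. The law simulated in [1] has $\kappa=\gamma_W$, and with exact measurements reads

$$u=\big|kE_U+k(\gamma_W-\gamma_U)A_U-E_W\big|_+ .\tag{8}$$

**Theorem 3** (Sufficient gain for release of adults). *Let $\varphi\in(0,1]$, $\kappa>0$ and*
$$k>k_*:=R_U/R_*-1 .$$
*Then $A_U(t)\to0$ along every regulated trajectory of (2a), (3) that satisfies (A) for some $T\ge0$.*

As noted in [4], inequality (A) need not bound the ratio $M/A_U$ from below when $A_U$ is small. The set $G$ of Theorem 2 takes care of this point.

*Proof of Theorem 3.* Choose $k'\in(k_*,k)$. It is positive, because $R_*\le R_W<R_U$. Let $G:=\{t: M(t)\ge k'A_U(t)>0\}$.

On $G$, we have $R_Uq\le R_U/(1+k')<R_*$. We also have $B_U\le\gamma_UR_UA_U$ and $B_W\ge\gamma_WR_W\varphi k'A_U$, so $B_U/B_W$ is bounded on $G$.

At a time $t\ge T$ outside $G$, either $A_U=0$, or (A) gives
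$$(k-k')A_U\le kA_U-M\le\text{const}\cdot e^{-\kappa t}.$$
Thus $B_U$ is integrable outside $G$, and Theorem 2 applies. ∎

## IV. Persistence above the threshold

### A. Arbitrary life tables

Along a maternal lineage, the successive ages at egg laying form a sample from $p_U$ or from $p_W$. The aquatic phase does not see the infection, but through the laying dates it can perform a likelihood ratio test on this sample.

**Theorem 4** (Optimality of $R_*$). *For any life tables and any $R\in(R_*,R_U]$, there is a seasonal model with a periodic trajectory of (2) along which $R_Uq\equiv R$, the ratio $B_U/B_W$ is bounded, and the wild population is not eliminated.*

We use Cramér's theorem in the following form [13]. For any independent, identically distributed real random variables $X_i$ and any $y\in\mathbb R$,
$$\lim_{n\to\infty}\frac1n\ln\mathbb P(X_1+\dots+X_n\ge ny)=\inf_{\lambda\ge0}\big(\ln\mathbb E\,e^{\lambda X_1}-\lambda y\big).$$
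Step 1 below is the usual derivation of the testing exponent from this theorem.

*Proof of Theorem 4.*

• 1. Let $\mathbb P_\eta$ be the law of $n$ independent ages $a_i$ with density $p_\eta$. Define
$$S:=\Big\{a\in\mathbb R_+^n:\ R_*^n\prod_i p_U(a_i)\ge R_W^n\prod_i p_W(a_i)\Big\}.$$
Then $R_W^n\,\mathbb P_W(S)\le R_*^n\,\mathbb P_U(S)$.

Apply Cramér's theorem under $\mathbb P_U$, with $X_i=\ln(p_U(a_i)/p_W(a_i))$ and $y=\ln(R_W/R_*)$. Since $\mathbb E\,e^{\lambda X_1}=J_{1+\lambda}$, we obtain from (5)
$$\lim_{n\to\infty}\frac1n\ln\big(R_*^n\,\mathbb P_U(S)\big)=\inf_{\alpha\ge1}\ln\big(R_*^\alpha R_W^{1-\alpha}J_\alpha\big)\ge0 .$$
As $R>R_*$, we may fix $n\ge2$ such that

$$R^n\,\mathbb P_U(S)>\max\{1,\ R_W^n\,\mathbb P_W(S)\}.\tag{9}$$

This strict inequality survives approximation of $S$ for the measure $\mathbb P_U+\mathbb P_W$. We may thus assume that $S$ is a union of boxes $I_{i_1}\times\dots\times I_{i_n}$, where the intervals $I_1,\dots,I_l$ partition some $[0,H_0)$.

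• 2. Let $H>\max\{H_0,1\}$. Build a period out of consecutive slots of length $H$, one for each word $w$ of length $0,\dots,n-1$ in the letters $1,\dots,l$. Give each laying date $s$ a weight $\omega(s)$ and a destination slot, as follows.

- Suppose that $s$ lies in slot $w$, that the time elapsed in this slot belongs to $I_i$, and that $w$ has length less than $n-1$. The weight is 1 and the destination is $wi$.
- Suppose the same, except that $w$ has length $n-1$ and that the box indexed by $wi$ lies in $S$. The weight is 1 and the destination is the empty word.
- In all other cases, the weight is $1/H$ and the destination is the empty word.

An egg laid at $s$ survives with probability $\sigma(s)=c\,\omega(s)$, where $c$ is chosen below. It then emerges at the next start of its destination slot.

A periodic emergence is thus described by a vector $\mathbf e$ of masses, one at the start $t_w$ of each slot. Define matrices $N_\eta$ by
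$$N_\eta(w',w):=\int_0^\infty p_\eta(a)\,\omega(t_w+a)\,1_{\{t_w+a\text{ has destination }w'\}}\,da .$$
The offspring of $\mathbf e$ is $cRN_U\mathbf e$ for the wild population, and $cR_WN_W\mathbf e$ for the infected one.

• 3. Let $H\to\infty$. The contributions of the ages $a\ge H$ and of the weights $1/H$ vanish. The limit of $N_\eta$ increases word lengths by one modulo $n$, and there is a single word of length 0. The total weight of the paths of length $n$ from this word to itself is $\mathbb P_\eta(S)$. The spectral radius $r_\eta$ of $N_\eta$ therefore tends to $\mathbb P_\eta(S)^{1/n}$.

By (9), we may fix $H$ such that $Rr_U>\max\{1,R_Wr_W\}$. Take $c:=1/(Rr_U)<1$. The Perron–Frobenius theorem gives a nonzero $\mathbf e_U\ge0$ with $\mathbf e_U=cRN_U\mathbf e_U$.

Release infected eggs at the constant rate 1, and let $\mathbf f\ge0$ be the emergence that they produce directly. Since $cR_Wr_W<1$, the equation $\mathbf e_W=cR_WN_W\mathbf e_W+\mathbf f$ has a nonnegative solution.

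We have obtained a periodic solution with $E_U\ne0$ and $B_W\ge1$. Both $B_U$ and $B_W$ are bounded, owing to the exponential bound on the life tables. Remark 1 concludes. ∎

### B. A fixed development time, in closed loop

For constant mortalities, the likelihood ratio depends only on the sum of the ages, that is, on elapsed time. A fixed delay and two seasons then suffice, and we can close the loop with law (8).

**Theorem 5** (Optimality of the gain $k_*$). *Let $0<k<k_*$. There exist a seasonal model with constant delay $\tau$, a positive continuous periodic function $\bar A$, and constants $C_0>\max\bar A$ and $\varphi_0\in(0,1]$, with the following property. Let $\varphi\le\varphi_0$, and consider a solution of (2a), (3) which is Wolbachia-free on $[-\tau,0]$, with $\bar A\le A_U\le C_0$ there. If*

$$0\le u\le kE_U+k(\gamma_W-\gamma_U)A_U\quad\text{for }t\ge0,\tag{10}$$

*then $\bar A\le A_U\le C_0$ for all $t\ge0$.*

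Condition (10) covers law (8), switched on at any date. Step 2 below adapts the classical $1/e$ oscillation argument for equations with deviating argument [14].

*Proof of Theorem 5.*

• 1. Fix $R$ with $R_*<R<R_U/(1+k)$, and put $\nu:=R/R_*>1$. With $x$ as in Theorem 1, let $m:=x/\gamma_W$. Then

$$R_W\le e^{h(\gamma_Wm)},\qquad R_*=e^{h(\gamma_Um)},\qquad \lambda:=\gamma_W-1/m>0 .\tag{11}$$

Choose an integer $j$ with $\nu^j>4e^2$, and set $\tau:=(j+1)m$ and $P:=\tau+m$. Define $P$-periodic functions $V$ and $\omega$ by
$$V(t)=e^{-\lambda t}\ \text{ on }[0,P),\qquad \omega=1\ \text{ on }[0,\tau),\qquad \omega=e^{-\lambda P}\ \text{ on }[\tau,P).$$
On each of the last two intervals, $\omega(t)V(t-\tau)=e^{-\lambda m}V(t)$. By (11), $\gamma_WR_We^{-\lambda m}\le1/m$. The jumps of $V$ are upward, and between them

$$\dot V+\gamma_WV=V/m\ \ge\ \gamma_WR_W\,\omega(t)\,V(t-\tau).\tag{12}$$

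• 2. On continuous $P$-periodic functions, the operator
$$A\mapsto\int_0^\infty\gamma_UR\,e^{-\gamma_Ua}\,\omega(\cdot-a)\,A(\cdot-a-\tau)\,da$$
is compact and strongly positive. By the Krein–Rutman theorem, it has a positive eigenfunction $\bar A$ with an eigenvalue $1/c>0$. This means that

$$\dot{\bar A}+\gamma_U\bar A=c\,\omega(t)\,\gamma_UR\,\bar A(t-\tau).\tag{13}$$

We claim that $c<1$. Suppose that $c\ge1$. The function $y(t):=e^{\gamma_Ut}\bar A(t)$ is positive and increasing. As $\bar A(t-\tau)=\bar A(t+m)$, (11) and (13) give

$$\dot y(t)\ge\gamma_UR\,e^{-\gamma_Um}\,y(t+m)=\frac{\nu}{em}\,y(t+m)\quad\text{a.e. on }[0,\tau].\tag{14}$$

We show by induction on $i\le j$ that $y(t+m)\ge\nu^iy(t)$ on $[0,\tau-im]$. This is clear for $i=0$. If it holds for $i$, then $\dot y\ge\nu^{i+1}y/(em)$ on that interval. Hence, on $[0,\tau-(i+1)m]$,
$$y(t+m)\ge\exp(\nu^{i+1}/e)\,y(t)\ge\nu^{i+1}y(t),$$
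since $e^{z/e}\ge z$ for all $z$. Taking $i=j$ yields $y(3m/2)>4e^2y(m/2)$.

On the other hand, integrating (14) over $[0,m/2]$ and over $[m/2,m]$ gives $y(m/2)\ge y(m)/(2e)$ and $y(m)\ge y(3m/2)/(2e)$. This contradiction proves the claim.

• 3. Put $\bar B:=\gamma_UR\bar A$, and define the seasonal model by
$$\frac1{1+\mu(t)\bar B(t)}=c\,\omega(t+\tau).$$
As $c<1$, the function $\mu$ takes its values in some $[\mu_-,\mu_+]\subset(0,\infty)$. Let $C_0:=1/(\gamma_U\mu_-)$. Both $E_U$ and the right-hand side of (13) are less than $1/\mu_-$. Therefore $\bar A<C_0$ and $A_U\le C_0$, and (10) gives $u\le k\gamma_WC_0$.

By (3) and (10), the function $\Delta:=M-kA_U-A_W$ satisfies $\dot\Delta\le-\gamma_W\Delta$. It is negative on $[-\tau,0]$, so at all times

$$M\le kA_U+A_W.\tag{15}$$

Choose $\varepsilon>0$, and then $\varphi_0\in(0,1]$, so small that
$$\frac{R_U}{1+k+\varepsilon/\min\bar A}\ge R\,(1+\mu_+\gamma_WR_W\varepsilon),\qquad \varphi_0\,k\gamma_WC_0\le\frac{(1-c)\,\varepsilon\, e^{-\lambda P}}{m}.$$

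• 4. We show that the inequalities

$$A_U\ge\bar A,\qquad A_W\le\varepsilon V\tag{16}$$

hold at all times. They hold on $[-\tau,0]$. Suppose that they hold at a time $t$. By (15), the bound $V\le1$ and the choice of $\varepsilon$, we have $B_U\ge(1+\mu B_W)\bar B$ at that time. Consequently
$$\sigma\le\frac1{1+\mu\bar B},\qquad \sigma B_U=\Big(\frac{1+\mu B_W}{B_U}+\mu\Big)^{-1}\ge\frac{\bar B}{1+\mu\bar B}.$$
By (12), (13) and the choice of $\varphi_0$, it follows that at time $t+\tau$
$$E_U\ge\dot{\bar A}+\gamma_U\bar A,\qquad E_W+\varphi u\le \frac{c\,\varepsilon V}{m}+\frac{(1-c)\,\varepsilon V}{m}=\varepsilon(\dot V+\gamma_WV).$$
Scalar comparison in (3) thus carries (16) from each interval of length $\tau$ to the next. ∎

### C. Unbiased releases

Theorem 5 uses male-biased releases. We finally keep the adult equations of (1) unchanged, and let all eggs emerge at periodic floodings.

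**Theorem 6** (Lower bound for unbiased releases). *Let $\varphi=1$, $R_\circ:=(R_W/\theta)^\theta$ and $0<k<R_U/R_\circ-1$. There is a seasonal model with a periodic trajectory of (2a), (3) such that $u\ge0$ is bounded, $A_W>kA_U>0$, and (A) holds for every sufficiently large $\kappa$.*

Notice that $R_\circ\to1$ as $\theta\to0$. Hence, if the mortalities are only known to satisfy $\gamma_U<\gamma_W$, the bound $R_U-1$ of [1] cannot be lowered for inequality (A) in this class of models, even for unbiased releases.

*Proof of Theorem 6.*

• 1. Choose $k'>k$ such that $R:=R_U/(1+k')$ lies in $(R_\circ,R_W/\theta)$. Put $\bar\gamma:=\gamma_W-\gamma_U$. For $0<a<P$, define $P$-periodic functions on $[0,P)$ by
$$A_U(t)=e^{-\gamma_Ut},\qquad A_W(t)=M(t)=k'e^{-\gamma_Ut+\bar\gamma|a-t|_+},\qquad u=k'\bar\gamma A_U1_{[a,P)} .$$
They solve (3) on $(0,P)$ with no emergence.

Let every egg emerge at the next multiple of $P$. Its survival is $\varepsilon$ if it is laid in $[0,a)$, and $c$ if it is laid in $[a,P)$. With $z:=e^{-\gamma_UP}$, the jumps of $A_U$ and $A_W$ match the emergences if and only if

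$$\begin{aligned}
1-z-cR\,(e^{-\gamma_Ua}-z)-\varepsilon\textstyle\int_0^aB_U&=0,\\
e^{\bar\gamma a}-z-c\,\tfrac{R_W}{\theta}\,(e^{-\gamma_Ua}-z)-\tfrac{\varepsilon}{k'}\textstyle\int_0^aB_W&=0 .
\end{aligned}\tag{17}$$

The two integrals are smooth functions of $a>0$.

• 2. For $\varepsilon=z=0$, system (17) is solved by
$$e^{\bar\gamma a}=\frac{R_W}{\theta R}>1,\qquad c=\Big(\frac{R_\circ}{R}\Big)^{1/(1-\theta)}<1 .$$
Its Jacobian determinant with respect to $(c,a)$ is then $-\bar\gamma e^{\bar\gamma a}/c\ne0$. By the implicit function theorem, (17) has a solution with $0<c<1$ and $0<a<P$ for all small $\varepsilon,z>0$. Remark 1 provides the seasonal model.

• 3. The function $\Delta:=A_W-kA_U$ is at least $(1-k/k')A_W>0$, and its jumps are upward. Between jumps, $\dot\Delta\ge-\gamma_WA_W$. Thus (A) holds whenever $\kappa\ge\gamma_Wk'/(k'-k)$. ∎

*Remark 2.* If $\theta\xi\ge1$, Theorem 1 gives $R_\circ/R_*=(e\theta\xi)^{1-\theta}$. Moreover $\xi\sim\ln R_W$ as $R_W\to\infty$. For fixed $\theta$, the thresholds of Theorems 3 and 6 are therefore both $R_W^{\theta+o(1)}$. In particular, the equilibrium value $R_W$ is too large by a power of $R_W$. □

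## V. Numerical values

The parameters of [1] are $\gamma_U=0.79365$, $\gamma_W=0.99207$, $R_U=45$ and $R_W=34.2$. They give $\theta\approx0.800$ and $\xi\approx6.386$.

| Result | Apparent offspring number | Gain $k$ |
|---|---|---|
| Sufficient, by [1] | $1$ | $44$ |
| Sufficient for all regulated trajectories, and optimal uniformly in $\varphi$ (Theorems 3 and 5) | $R_*\approx11.9$ | $\approx2.78$ |
| Lower bound on the gain for $\varphi=1$ and arbitrary $\kappa$ (Theorem 6) | $R_\circ\approx20.2$ | $\approx1.23$ |
| Coexistence equilibrium of (1), from [2] | $34.2$ | $\approx0.32$ |

At the disease-free equilibrium of (1), law (8) starts with the release rate $k(R_U-1)/\theta\approx55k$. Theorem 3 lowers this initial rate from 2420 to about 153. For this value of $R_W$, the original threshold 1 equals $R_*$ exactly when the infection divides the adult lifespan by at least $\xi\approx6.39$.

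## VI. Concluding remarks

For an unknown, regulated aquatic phase common to both populations, the critical apparent offspring number is $R_*$. It depends only on $R_W$ and on the two adult life tables. The proof of elimination uses no monotonicity of the nonlinear dynamics. It thus provides, for the elimination part of the adult release law, the extension to non-monotone systems suggested in [1].

The results have the following limits. We do not assert that the infected population persists once the releases stop, since the class contains environments in which no mosquito survives. The examples are worst cases, and their development times may be long. The borderline value $R=R_*$ is not decided. For unbiased releases, the optimal gain is only located between the bounds of Theorems 3 and 6.
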